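# Reactive resource allocation in model-based search: a counterexample and a short proof of the corrected bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We return to the parallel model-based search scheme of Sun and Garcia (J Glob Optim 67:135–149, 2017), in which threads continue promising local searches and steer away from seeds whose searches did not finish. The main theorem of that paper says that, up to a fixed delay, these reactions never increase the probability of remaining in a given state of information. We show that this is false as stated, already for two threads and truncated normal models of fixed variance on an interval. We then give a short proof of the inequality under a condition on single rounds. The condition is also necessary for the published almost sure inequality, so the proof covers every instance in which that inequality is true. We verify the condition when the models are all the densities above a fixed positive floor. We also verify it for an arbitrary class of models if one step of the algorithm is changed. Finally, suppose that there are finitely many global minima and that a set of seeds of positive measure reaches them in one round. Then, for any class of models, the unchanged algorithm has a failure probability that, after a fixed number of rounds, decays exponentially in the number of threads.

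**Keywords** Model-based search · Parallel multi-start · Kullback–Leibler projection

## 1 Introduction and related literature

We study multi-start global optimization with parallel threads and a fixed time budget per round. Each thread draws a starting point, or seed, from a probability density called its model, and runs a local search from it. Following Hu, Fu and Marcus [3], the model is the member of a given class that is closest in Kullback–Leibler divergence to a reference density. Wang and Garcia [2] made such threads interact through an acceptance-rejection test, which redirects a thread whose model is too close to that of another. Sun and Garcia [1] added two reactions to searches that run out of time. A search that has already improved on its thread's best minimum is continued. Regions that have produced unfinished searches are removed from the reference density.

The main result of [1] is its Theorem 2, reproduced as (3) below. Its proof uses products of triangular transition matrices and an induction on time to reduce the claim to a comparison in a single round. The comparison is then argued for two threads and extended by induction on the number of threads. The two-thread argument passes from inequalities between integrals of logarithms of densities to inequalities between probabilities. That step is invalid, and the theorem itself is false. *No proof of it in its published generality is therefore possible.* We know of no earlier correction or alternative proof.

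In this paper we prove the inequality in exactly the cases where it holds. The idea is that a run which has learned nothing after $n$ rounds cannot have continued a search, except in its last few rounds. This one inclusion of events treats all threads at once and replaces the matrices and both inductions. No result of [1] or [2] is used.

Several ingredients come from earlier work. The observation that a continued search forces a change of state is due to [1], and so is the use of a one-round comparison as a sufficient condition. Densities with a floor are the defensive mixtures of importance sampling [4]. The formula for projecting onto them is a special case of the solution of Fauß and Zoubir [5, Corollary 1] for density bands, and we verify it directly. Our bound in the number of threads adapts the usual geometric estimate for multi-start methods (see [6] for a survey). Improvement theorems for likelihood-based updates are known when the reference density is a reweighting of the current model [7]. They concern a different comparison from the one needed here, which is between projections of two uniform densities.

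Section 2 describes a single thread. Section 3 describes the interacting threads and proves the positive results. Section 4 gives the counterexample.

## 2 A single thread in real time

Let $f$ be a continuous function to be minimized over a bounded set $\Omega\subset\mathbb R^d$. Let $X^*$ be its set of global minima and $X$ its set of $N<\infty$ other local minima. The local search from $y\in\Omega$ takes time $T(y)$, and a round lasts $T_0$. All sets and maps below are taken to be measurable.

**Assumption 1** The local search is deterministic and ends at a point of $X\cup X^*$. The value of $f$ does not increase along it, and an interrupted search resumes where it stopped.

**Assumption 2** $\bar n=\sup_{y\in\Omega}\lfloor T(y)/T_0\rfloor<\infty$.

These are the assumptions of [1], where the second sentence of Assumption 1 is used tacitly in the treatment of continued searches. If $\bar n=0$, no search is ever interrupted and the two schemes compared below coincide. We therefore take $\bar n\ge1$.

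For a set $J$ of minima, let $B(J)$ be the set of seeds whose search ends in $J$. Let $\mathfrak C=\{y:T(y)\le T_0\}$ be the set of seeds whose search ends within one round.

### 2.1 Basic computation

Let $\mathfrak G$ be a class of almost everywhere positive probability densities on $\Omega$, and write $g(A)=\int_A g$. For $R\subseteq\Omega$, let $U_R$ be the uniform density on $R$ and let

$$\Pi_R\in\arg\min_{g\in\mathfrak G}D_{KL}(U_R,g)=\arg\max_{g\in\mathfrak G}\int_R\ln g .$$

As in [1], we take the algorithm to be well defined: the sets $R$ that it uses have positive measure and the minimum is attained. One minimizer is fixed for each distribution $U_R$.

The *state* of a thread is the set $J$ of minima it has found, so states only grow. The basic model in state $J$ is

$$g_J=\Pi_{\{y\in\Omega\,:\,f(y)\le\min_Jf+\epsilon\}},$$

where $\epsilon>0$ and $\min_\emptyset f=+\infty$. A seed changes the state within one round exactly when it lies in $S_J=\mathfrak C\setminus B(J)$. A seed drawn from $g$ therefore leaves the state unchanged in that round with probability

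$$\Lambda_J(g)=1-g(S_J).$$

### 2.2 Continuing incomplete searches

Suppose that a search is unfinished at the end of a round and has reached the point $y$. If $f(y)<\min_Jf$, it is *continued* in the next round. Otherwise it is *abandoned*. A thread with no search to continue draws a fresh seed.

**Lemma 1** *A search that is continued in round $k\ge2$ adds a new minimum to its thread's state by the end of round $k+\bar n-1$.*

*Proof* Its value stays below $\min_Jf$, so it is never abandoned and it ends outside $J$. It began in round $k-1$ or earlier and takes less than $(\bar n+1)T_0$ units of time. □

## 3 Interacting threads in real time

Consider $M$ threads with joint state $\mathbf J=(J_1,\dots,J_M)$ and a threshold $\eta\ge0$. Thread $i$ is *accepted* if $D_{KL}(g_{J_i},g_{J_l})>\eta$ for all $l>i$, and *rejected* otherwise. Put

$$R(J)=\Omega\setminus\big(B(J)\cap\mathfrak C\big).$$

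The benchmark is the interactive scheme without reactions. In it, thread $i$ draws from $g_i^*=g_{J_i}$ if accepted and from $g_i^*=\Pi_{R(J_i)}$ if rejected. The benchmark stays at $\mathbf J$ for one round with probability

$$\lambda^*_{\mathbf J}=\prod_{i=1}^M\Lambda_{J_i}(g_i^*).$$

### 3.1 Reactive allocation

In the reactive scheme, each thread also stores a set $K$ of starting points of unfinished searches. Let $\tilde B(y)$ be the part outside $\mathfrak C$ of the basin containing $y$, and put

$$R(J,K)=\Omega\setminus\Big(B(J)\cup\bigcup_{y\in K}\tilde B(y)\Big).$$

Then

$$S_J\subseteq R(J,K)\subseteq R(J).\tag{1}$$

The proof in [1] removes $B(J)\cap\mathfrak C$ where this definition removes $B(J)$. Everything below holds under either convention.

A round of the reactive scheme is as follows.

1. A thread with a search to continue resumes it.
2. Every other thread $i$ draws a fresh seed, from $g_{J_i}$ if accepted and from $\Pi_{R(J_i,K_i)}$ if rejected. Given the past, the draws are independent.
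3. After time $T_0$, a finished search adds its minimum to $J_i$. An unfinished search adds its starting point to $K_i$, and is continued or abandoned as in Sect. 2.2.

### 3.2 Analysis

Fix $\mathbf J\in(2^X)^M$ and start the reactive scheme in state $\mathbf J$. Let $\mathbf J^k$ be the joint state and $\mathcal F_k$ the history after $k$ rounds. Put

$$\lambda_k=\Pr(\mathbf J^k=\mathbf J\mid\mathcal F_{k-1}),\qquad\bar\lambda_n=\prod_{k=1}^n\lambda_k .$$

While the state is $\mathbf J$, the number $\lambda_k$ is the diagonal entry, or eigenvalue, denoted $\lambda_{\mathbf J}^{kT_0}$ in [1]. Theorem 2 of [1] asserts that

$$\bar\lambda_n\le(\lambda^*_{\mathbf J})^{n-\bar n}\quad\text{almost surely, for every }n>\bar n.\tag{3}$$

That paper also identifies the random product $\bar\lambda_n$ with the probability of staying at $\mathbf J$. This gives a second reading of the claim:

$$\Pr(\mathbf J^n=\mathbf J)\le(\lambda^*_{\mathbf J})^{n-\bar n}\quad\text{for every }n>\bar n.\tag{4}$$

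We treat both readings.

Let $E_k\in\mathcal F_{k-1}$ be the event that $\mathbf J^{k-1}=\mathbf J$ and every thread draws a fresh seed in round $k$. On $E_k$ we have $\lambda_k=\prod_i\Lambda_{J_i}(g_i^k)$, where $g_i^k$ is the model that thread $i$ uses. For $\rho\ge0$, the *one-round condition* is

$$\prod_{i=1}^M\Lambda_{J_i}(g_i^k)\le\rho\quad\text{almost surely on }E_k,\text{ for every }k\ge2.\tag{5}$$

**Theorem 1** *If (5) holds, then for every $n>\bar n$ we have $\bar\lambda_n\le\rho^{n-\bar n}$ almost surely and $\Pr(\mathbf J^n=\mathbf J)\le\rho^{n-\bar n}$.*

*Proof* Let $m=n-\bar n+1\le n$. By Lemma 1, a search continued in one of the rounds $2,\dots,m$ changes the state by the end of round $n$. Hence

$$\{\mathbf J^n=\mathbf J\}\subseteq E:=E_2\cap\dots\cap E_m\in\mathcal F_{n-1}.$$

Outside $E$, this gives $\lambda_n=0$. On $E$, each of the $n-\bar n$ factors $\lambda_2,\dots,\lambda_m$ is at most $\rho$. This proves the first bound.

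The event $\{\mathbf J^n=\mathbf J\}$ is also contained in each of the events $E_k\cap\{\mathbf J^k=\mathbf J\}\in\mathcal F_k$, for $2\le k\le m$. Each of these has conditional probability at most $\rho$ given $\mathcal F_{k-1}$. This proves the second bound. □

The proof uses neither the way the first round is started nor the rule that selects the models. The next result shows that its hypothesis cannot be weakened.

**Proposition 1** *If $\bar\lambda_n\le\rho^{n-\bar n}$ almost surely for every $n>\bar n$, then (5) holds. In particular, (3) is true if and only if (5) holds with $\rho=\lambda^*_{\mathbf J}$.*

*Proof* Suppose that (5) fails for some $k\ge2$. For every $j$ we have $\Pr(\mathbf J^j=\mathbf J,\ \lambda_j=0)=0$, so $\bar\lambda_{k-1}>0$ almost surely on $E_k$. There are therefore constants $c>0$ and $r>\rho$ for which

$$A=E_k\cap\{\bar\lambda_{k-1}\ge c,\ \lambda_k\ge r\}$$

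has positive probability.

On $A$, no search was continued in round $k-1$, since it would have changed the state or been continued again. So in that round each thread $i$ drew a seed of one of the following countably many types:

- seeds in $B(J_i)\cap\mathfrak C$;
- abandoned seeds in a given set $\tilde B(y)$ of positive measure, with one type for each such set;
- all other abandoned seeds.

Almost surely, the type drawn has positive measure. Another seed of the same type leaves $J_i$ unchanged and alters $R(J_i,K_i)$ by at most a null set, so it leaves the model unchanged.

Models are positive almost everywhere. Hence, for each $n>k$, there is positive probability that $A$ occurs and all threads repeat their types in rounds $k,\dots,n-1$. In that case $\lambda_k=\dots=\lambda_n$, so $\bar\lambda_n\ge c\,r^{n-k+1}$. This exceeds $\rho^{n-\bar n}$ for large $n$. □

We now give three cases in which the one-round condition can be verified.

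**Theorem 2** *Inequalities (3) and (4) hold in each of the following cases.*

*(a) The class $\mathfrak G$ is arbitrary and no thread is rejected at $\mathbf J$. This includes $M=1$.*

*(b) The class $\mathfrak G$ consists of all densities $g\ge a$, where $a$ is a fixed positive function with $\int_\Omega a<1$.*

*(c) The class $\mathfrak G$ is arbitrary, and step 2 is modified so that a rejected thread draws from $\Pi_{R(J_i)}$ conditioned on $R(J_i,K_i)$.*

*Proof* Accepted threads use the same model as in the benchmark. By Theorem 1, it suffices to show that a rejected thread gives $S_{J_i}$ at least as much mass as $\Pi_{R(J_i)}$ does. In case (a) there is nothing to show. In case (c), by (1), conditioning divides the mass of $S_{J_i}$ by a number in $(0,1]$.

In case (b), given $R$, let $t_R>0$ be the least number for which $g=\max\{a,t_R\mathbf 1_R\}$ integrates to one. It exists by continuity of the integral in $t_R$. The integral $\int_R\ln g$ is finite, since $\ln t_R\le\ln g\le g$ on $R$. We have $\mathbf 1_R/g\le1/t_R$, and $g=a$ wherever this inequality is strict. So every $h\in\mathfrak G$ satisfies

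$$\int_R\ln\frac hg\le\int_R\frac{h-g}{g}\le\frac1{t_R}\int_\Omega(h-g)=0 .$$

The first inequality is strict unless $h=g$ almost everywhere on $R$. Thus $\Pi_R=\max\{a,t_R\}$ almost everywhere on $R$. Shrinking $R$ can only increase $t_R$, so (1) gives $\Pi_{R(J,K)}\ge\Pi_{R(J)}$ almost everywhere on $S_J$. □

*Remark* Case (a) recovers the single-thread Theorem 1 of [1]. The proof of (b) also works for $a=0$, that is, when the reference densities are sampled exactly. The rule in (c) is ordinary rejection sampling, and it uses the same sets as the original rule.

The conclusion that more threads give faster convergence does not require (3). Let $\tau$ be the first round in which some thread finds a global minimum.

**Theorem 3** *Suppose that $X^*$ is finite and that $G=B(X^*)\cap\mathfrak C$ has positive measure. For any class $\mathfrak G$ there is $p>0$, independent of $M$, such that the scheme of Sect. 3.1 satisfies*

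$$\Pr(\tau>n)\le(1-p)^{M(n-(N+1)\bar n)}\quad\text{for every }n>(N+1)\bar n .$$

*Proof* There are finitely many basins, and hence finitely many models $g_J$ and $\Pi_{R(J,K)}$ with $J\subseteq X$. Let $p>0$ be the least mass that any of them gives to $G$. List the fresh seeds drawn up to round $\tau$, by round and then by thread. Given its predecessors, each misses $G$ with probability at most $1-p$.

Suppose that $\tau>n$. In the first $n$ rounds a thread continues at most $N+1$ searches, because each one except possibly the last adds a new point of $X$ to its state. Each search is continued for at most $\bar n$ rounds. So at least $M(n-(N+1)\bar n)$ fresh seeds are drawn in these rounds, and all of them miss $G$. □

## 4 A counterexample

### 4.1 The problem

Let $\Omega=[-3,3]$. Let $f$ interpolate linearly between the following values, and let it increase with $|x|$ outside $\Omega$.

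| $x$ | $-3$ | $-2$ | $-1$ | $0$ | $3$ |
|---|---|---|---|---|---|
| $f(x)$ | $0$ | $3$ | $1$ | $3$ | $2$ |

The local search moves downhill at unit speed, going left from the two peaks, and $T_0=1$. Then $X^*=\{-3\}$ and $X=\{-1,3\}$. The basins of $-3$, $-1$ and $3$ are $[-3,-2]$, $(-2,0]$ and $(0,3]$. Assumptions 1 and 2 hold with $\bar n=2$, and $\Omega\setminus\mathfrak C=(0,2)$.

The experiments in [1] use normal models of fixed variance. Accordingly, let $\mathfrak G$ consist of the normal densities of variance $\sigma^2$ conditioned on $\Omega$:

$$\varphi_\theta(x)=e^{\theta x-\psi(\theta)}w(x),\qquad w(x)=e^{-x^2/2\sigma^2},\qquad\theta\in\mathbb R,$$

where $e^{\psi(\theta)}$ is the normalizing constant.

Start every thread with $J=\{-1\}$ and $K=\emptyset$. A run started with no information reaches this configuration in one round with positive probability.

### 4.2 Failure of the inequality

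**Theorem 4** *In this problem, for every $M\ge2$, $\sigma>0$, $\epsilon>0$ and $\eta\ge0$, the inequalities in (3) and (4) both fail for all sufficiently large $n$.*

*Proof* We have

$$S_J=[-3,-2]\cup[2,3],\qquad R(J)=R(J,\emptyset)=[-3,-2]\cup(0,3],$$

and $R(J,K)=S_J$ whenever $K\ne\emptyset$. An unfinished search has value above $2>f(-1)$, so in state $J$ it is always abandoned.

The projection $\Pi_R$ maximizes $\theta m_R-\psi(\theta)$, where $m_R$ is the centroid of $R$. The function $\psi$ is even and strictly convex. Its derivative is the mean of $\varphi_\theta$ and has range $(-3,3)$. So the maximizer is the unique solution of $\psi'(\theta)=m_R$. The centroids of $S_J$ and $R(J)$ are $0$ and $1/2$. Therefore $\Pi_{S_J}=\varphi_0$, and $\Pi_{R(J)}=\varphi_\theta$ for some $\theta>0$.

Put $\alpha=\Lambda_J(\varphi_\theta)$ and $\beta=\Lambda_J(\varphi_0)$. These are the masses that the two models give to $(-2,2)$. The function $\cosh\theta x$ is above $\cosh2\theta$ on $(2,3)$ and below it on $(0,2)$. Hence

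$$\frac{1-\alpha}{\alpha}=\frac{\int_2^3\cosh(\theta x)\,w(x)\,dx}{\int_0^2\cosh(\theta x)\,w(x)\,dx}>\frac{\int_2^3w(x)\,dx}{\int_0^2w(x)\,dx}=\frac{1-\beta}{\beta},$$

and so $\alpha<\beta$.

All threads have the same state, so thread $M$ is accepted and the others are rejected. With $\gamma=\Lambda_J(g_J)>0$, we get

$$\lambda^*_{\mathbf J}=\alpha^{M-1}\gamma<\beta^{M-1}\gamma=:\mu .$$

With some probability $c>0$, all the first seeds fall in $(0,2)$. From then on the rejected threads use $\varphi_0$, and $\lambda_k=\mu$ for as long as the state remains $\mathbf J$. Thus $\Pr(\mathbf J^n=\mathbf J)\ge c\,\mu^{n-1}$, and $\bar\lambda_n=\lambda^*_{\mathbf J}\,\mu^{n-1}$ with positive probability. Both quantities exceed $(\lambda^*_{\mathbf J})^{n-2}$ for large $n$. □

*Remark* The exponential rate itself is violated, so no larger delay can repair (3). In this example the reactive reference density is ideal, since it is uniform on exactly the seeds that find a new minimum in one round. Its projection, however, is centred in the gap between them. The first inequality between probabilities in the two-thread argument of [1] would read $\beta\le\alpha$ here.

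## 5 Conclusions

The main inequality of [1] is false in general. In its almost sure form it is equivalent to a comparison in single rounds, and it follows from that comparison by one inclusion of events. The comparison holds for the class of all densities above a fixed floor. It also holds for any class if the benchmark model is conditioned on the smaller reference set, in place of a new projection. Under the hypotheses of Theorem 3, the original algorithm still has a failure probability that decays exponentially in the number of threads. We make no claim about the separate comparison with independent threads in Lemma 1 of [1], and our counterexample does not contradict the experiments reported there.
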